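# FAST Without Its Search: A Tight Bound for Max Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much of the work of the FAST algorithm of Breuer, Balkanski and Singer can be left to its preprocessing step. This step orders the surviving elements at random and takes each element whose contribution to its prefix reaches a threshold. Used alone, it gives a ratio arbitrarily close to $1-1/e$ on every run and for every $k$, with no sampled estimates. On coverage functions with $n$ sets and integer weights of total $W$, where $n\le W\le 2^n$, we show that its worst-case number of rounds is
$$\exp\Big(\Theta\big(\sqrt{\log n\,\log\log W}\big)\Big).$$
For max cover on a universe of polynomial size, this is above every power of $\log n$ and below every power of $n$. The lower bound holds even when each point lies in at most two sets. We also construct max cover instances on which the solution stays polynomially far from optimal for this many rounds, whatever the guess of OPT.

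## 1 Introduction

In this paper we give a tight analysis of the simplest component of FAST [BBS19], a parallel algorithm for maximizing a monotone submodular function $f:2^N\to\mathbb R_{\ge0}$ under a cardinality constraint $k$. The greedy algorithm obtains a $1-1/e$ approximation for this problem [NWF78], but it needs $k$ sequential rounds of queries. The study of the number of rounds, or *adaptivity*, began in [BS18]. It led to algorithms that approach the same ratio in $O(\log n)$ rounds [BRS19a, EN19, FMZ19].

FAST made these results practical. Each iteration draws a random sequence of the surviving elements. A *preprocessing step* adds every element whose contribution to the solution and the preceding elements is at least a threshold $t$. Elements whose contribution to the new solution is below $t$ are then discarded. If few are discarded, FAST falls back on adaptive sequencing [BRS19b] and uses a sampled binary *search* to find a prefix to add.

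### 1.1 From practice to theory

The search is the only place where FAST can add an element of low contribution. It is the reason that the stated guarantee has a failure probability $\delta$ and requires $k=\Omega(\varepsilon^{-2}\log(1/\delta))$. Breuer, Balkanski and Singer report that in practice the search can often be skipped.

This suggests improving FAST by deleting the search. There is also theoretical evidence for doing so. Luby's algorithm for maximal independent sets is a special case of the preprocessing step, and it ends in $O(\log n)$ iterations [Lub86]. A close relative for set cover is also logarithmic [BPT11]. We ask whether the preprocessing step suffices for coverage functions, the main objectives on which FAST was tested.

### 1.2 Our contribution

In a *coverage function*, each element of $N$ is a set of weighted points, and $f(S)$ is the weight of the union of the sets in $S$. We assume that the weights are nonnegative integers of total at most $W$. *Max cover* is the case of unit weights. A point of weight $w$ can be split into $w$ unit points.

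- **The search cannot be deleted** (Theorem 1). Preprocessing alone can take $\exp(\Omega(\sqrt{\log n\log\log W}))$ iterations. The function is the weight of the graph edges touched by $S$, as in the traffic experiment of [BBS19]. For exponential weights the bound is $n^{\Omega(1)}$.
- **The delay affects the approximation** (Theorem 2). It cannot be avoided by stopping early or by perturbing the guess of OPT.
- **The lower bound is tight** up to the constant in the exponent, for all $n\le W\le2^n$ (Theorem 3).

| Setting | Iterations | Source |
|---|---|---|
| Maximal independent set in a graph | $O(\log n)$ | [Lub86] |
| Max cover, with a constant gap between the thresholds for adding and discarding | $O(\log (nW))$ | [BPT11] |
| Monotone submodular, one threshold | $O(\sqrt n)$ | argument of [KUW88] |
| **Coverage, one threshold** | $\exp(\Theta(\sqrt{\log n\log\log W}))$ | **this paper** |

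The lower bounds concern this particular procedure and are asymptotic. They do not contradict the guarantees or the experiments of FAST. Appendix A discusses earlier work further.

### 1.3 Paper organization

Section 2 defines the procedure and explains the ideas. Section 3 gives the construction and states the lower bounds. Section 4 states the upper bound. The proofs are in Appendices B–D.

## 2 Overview

We write $f_S(a)=f(S\cup\{a\})-f(S)$. Deleting the search from FAST leaves the following algorithm.

> **Algorithm 1: Search-Free**
>
> **input** function $f$, constraint $k$, guess $\Gamma>0$ for OPT, parameter $\varepsilon\in(0,1)$
>
> Set $S\leftarrow\emptyset$. Repeat $\lceil1/\varepsilon\rceil$ times, as long as $|S|<k$ and $f(S)<\Gamma$:
>
> 1. Set $X\leftarrow N$ and $t\leftarrow(1-\varepsilon)(\Gamma-f(S))/k$.
> 2. While $X\ne\emptyset$ and $|S|<k$:
>    - Draw a uniformly random order $a_1,\dots,a_{|X|}$ of $X$.
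>    - Add to $S$, in order and up to size $k$, each $a_i$ with $f_{S\cup\{a_1,\dots,a_{i-1}\}}(a_i)\ge t$.
>    - Set $X\leftarrow\{a\in X:f_S(a)\ge t\}$.
>
> **return** $S$

We call step 2 *the loop*. An *iteration* is one pass through it and takes two adaptive rounds. Elements of $X$ are *alive*, and elements outside $X\cup S$ are *dead*. In each iteration, an alive element is either *accepted* into $S$ or *rejected*.

If $\Gamma\le\mathrm{OPT}$, then $f(S)\ge(1-e^{-(1-\varepsilon)})\Gamma$ on every run. Indeed, by submodularity each accepted element gains at least $t$, which settles the case $|S|=k$. A loop that ends with $X=\emptyset$ leaves $\Gamma-f(S)\le kt$, so it shrinks $\Gamma-f(S)$ by a factor $1-\varepsilon$. Only the number of iterations is in question.

**Graphs with budgets.** Take a graph on $V$ with integer edge weights $w_{uv}\ge0$ and integer *budgets* $\beta_v\ge0$. Write $w(v,A)=\sum_{u\in A}w_{uv}$ and $t=\max_v w(v,V)$. Let $v$ cover its incident edges and a private point of weight $t+\beta_v-w(v,V)$. Then
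$$f_A(v)=t+\beta_v-w(v,A)\qquad\text{for }v\notin A.\tag{1}$$
At threshold $t$, a vertex $v\notin S$ is therefore alive if and only if $w(v,S)\le\beta_v$. Its *load* is its total weight to $S$ and to the alive vertices preceding it. It is accepted if and only if its load is at most $\beta_v$. Zero budgets give Luby's algorithm.

**Keeping vertices waiting.** A rejected vertex still adds to the load of later vertices. A group with no spare budget is thus likely to be rejected entirely if it is joined to a much larger group. It stays alive if the larger group is rejected too. A chain of such groups breaks at its largest end, so we arrange for the broken part to be replaced.

- **Replacing blockers.** A group $R$ is blocked by $K$ groups in turn, through edges of geometrically decreasing weight. Each blocker is protected recursively during its turn. A recursion of depth $h$ lasts $T=K^h$ iterations and uses $T^{O(h)}$ vertices.
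- **Making losses exact.** While a blocker waits for its turn, a random number of its vertices enter $S$ and consume the budget of $R$. Just before its turn, we raise this number to exactly $q=T^{O(1)}$. The $K$ turns then cost a factor of only $T^{O(K)}$ in the weights.
- **Keeping the rest asleep.** A vertex that is not yet needed is stored as two copies. Exactly one copy enters $S$ by a scheduled time, and the other then acts as the original vertex.

**Why coverage cannot be slower.** The uncovered overlap of two sets never grows. As a result, the life of an element splits into polylogarithmically many periods in which its spare budget and its degree are nearly constant. A long period forces some neighbor to have an almost equally long period at a much larger degree. Degrees are at most $n$, which limits how often this can repeat.

## 3 The Construction

Fix integers $K\ge5$ and $h\ge1$, and set
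$$T=K^h,\qquad \lambda=T^3,\qquad q=\lambda^5,\qquad g=\lambda^{2h+3}.$$
We first define a graph $H_0$ in which each vertex has a *lifetime*, the interval of iterations in which it should take part. We then build a graph $H$ that enforces the lifetimes.

**The graph $H_0$.** Take the complete $K$-ary tree of depth $h$ with root $\rho$. Number its leaves $1,\dots,T$ from left to right, and let $[\alpha_c,\omega_c]$ be the interval of leaves below node $c$. Set $q_c=0$ if $c$ is the root or a first child, and $q_c=q$ otherwise. For $1\le j\le K$ let $w_j=(q+1)^{K-j}$, so that
$$w_j=1+q\sum_{j'>j}w_{j'}.\tag{2}$$

A node $c$ of depth $p$ with parent $x$ has the four groups of vertices below. The root has only $R_\rho$. A group with an empty lifetime is taken to be empty.

| Group | Size | Lifetime | Budget |
|---|---|---|---|
| $R_c$ | $g\lambda^{2p+1}$ | $[\alpha_c,\omega_c]$ | $q_c+q\sum_{j\ge2}w_j$, or $q_c$ if $c$ is a leaf |
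| $B_c$ (blockers) | $g\lambda^{2p}$ | $[\alpha_x,\omega_c]$ | $2Pq_c$ |
| $F_c$ (fillers) | $g\lambda^{2p+1}$ | $[\alpha_x,\alpha_c-1]$ | $2Pq-P$ |
| $L_c$ (brakes) | $g\lambda^{2p-2}$ | $[\alpha_x,\alpha_c-2]$ | $2Pq(q+1)$ |

Here $P=n_0(q+1)^K$, where $n_0\le8Tg\lambda^{2h+1}$ is the size of the vertex set $V_0$. Let $A_c=B_c\cup F_c$. If $c$ is the $j$-th child of $x$, we add all edges of the following kinds.

| Endpoints | $A_c,R_c$ | $A_c,R_x$ | $A_c,A_c$ | $A_c,L_c$ | $L_c,R_x$ |
|---|---|---|---|---|---|
| Weight | $1$ | $w_j$ | $2P$ | $2P(q+1)$ | $2P(q+1)^2$ |

**The graph $H$.** A vertex of $H_0$ is *late* if its lifetime starts after iteration 1. The graph $H$ contains two copies of each late vertex and one copy of every other vertex. Copies of adjacent vertices are joined with the original weight. We add *timers* $z_1,\dots,z_T$ and *gates* $G_2,\dots,G_T$, where each gate is a group of $g$ vertices. We put $G_1=\emptyset$.

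Let $\nu\le18Tg\lambda^{2h+1}$ be the number of vertices of $H$. Let $D=1+\max_v(\beta_v+2w(v,V_0))$, computed in $H_0$. The remaining edges are as follows.

- Let $v$ have lifetime $[b,e]$. Each copy of $v$ is joined to $z_e$ with weight $D$.
- If $v$ is late, each copy is also joined to the other copy with weight $D\nu$, to all of $G_b$ with weight $D$, and to all of $G_{b-1}$ with weight $D\nu^2$.
- Each vertex of $G_i$ is joined to $z_{i-1}$ and to all of $R_\rho$ with weight $D\nu^4$. It is joined to $z_i$ with weight $D\nu^6$.

Gate vertices have budget $D\nu^3$, and timers have budget $D\nu^5$. Let $\pi_v$ be the weight from $v$ to late vertices in $H_0$. A copy of $v$ has budget $\beta_v+\pi_v$, plus $D\nu$ if $v$ is late. Note that $\beta_v+\pi_v<D$.

### 3.1 Analysis

In the next two theorems, $c_0>0$ is an absolute constant and $n$ is sufficiently large.

**Theorem 1.** *Let $n\le W\le2^n$. There are a coverage function with at most $n$ sets and total weight at most $W$, and a threshold $t$, such that the loop started from $S=\emptyset$ with $k=|N|$ performs at least*
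$$\exp\big(c_0\sqrt{\log n\,\log\log W}\big)$$
*iterations with probability $1-o(1)$. Every point lies in at most two sets.*

The proof is in Appendix B. It maintains an invariant under which $R_\rho$ is alive. Lemma 1 translates loads in $H$ into loads in $H_0$, and Lemma 2 collects the properties of the random orders that we need. Lemmas 3 and 4 show that the invariant survives an iteration.

Theorem 1 uses a carefully chosen threshold. The next theorem, proved in Appendix C, uses one instance for all thresholds and bounds the value obtained.

**Theorem 2.** *There are a max cover instance with at most $n$ sets and at most $n$ points, and a constraint $k$, with the following property. For every $\Gamma$ and $\varepsilon$, with probability $1-o(1)$, every solution held by Search-Free during its first $\exp(c_0\sqrt{\log n\log\log n})$ iterations has value at most $n^{-c_0}\,\mathrm{OPT}$.*

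## 4 The Upper Bound

**Theorem 3.** *Let $n\le W\le 2^n$. For every coverage function with at most $n$ sets and total weight at most $W$, every starting solution and every threshold $t>0$, the loop ends within*
$$\exp\big(O(\sqrt{\log n\,\log\log W})\big)$$
*iterations with probability at least $1-1/n$.*

The proof is in Appendix D. Lemma 5 shows that an element with many neighbors of low degree quickly loses either spare budget or degree. Lemma 6 deduces that a long period without such a loss forces another long period at a higher degree.

# Appendix

## A Comparison with Previous Work

Chen, Dey and Kuhnle [CDK21] improve FAST to $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds and $O(\varepsilon^{-2}n)$ expected queries for all $k$. They replace the binary search by parallel tests of blocks. Like FAST, they add whole prefixes, which may contain elements below the threshold.

The closest procedures for coverage come from parallel set cover [RV98, BPT11]. They give each point to the first set containing it in a random order, and accept the sets that receive enough points. Their analyses use a constant gap between what a set needs in order to be accepted and what it needs in order to survive. Theorems 1 and 3 determine the cost of closing this gap.

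Luby's algorithm [Lub86] has no gap, but all its budgets are zero. Its variant with one fixed order takes $\Theta(\log n)$ iterations [FN18]. Beame and Luby [BL90] proposed the same acceptance rule for independent sets in hypergraphs. The random-prefix argument of [KUW88] bounds the loop by $O(\sqrt n)$ expected iterations. For the loop on coverage functions, we know of no earlier superlogarithmic lower bound or subpolynomial upper bound.

Our proofs use none of these results. Lemma 5 borrows from [Lub86] the idea of considering each element with probability inversely proportional to its degree.

## B Analysis of the Construction

We run the loop on $H$. In each iteration we draw a random order of all vertices and restrict it to the alive ones.

### B.1 The invariant

Let $v\in V_0$ have lifetime $[b,e]$. In iteration $i$ it is *unborn* if $i<b$, *present* if $b\le i\le e$, and *expired* if $i>e$. If $v$ is late, a copy of $v$ is *lucky* in iteration $i\le b-2$ when it precedes all of $G_{b-1}$. It is lucky in iteration $b-1$ when it precedes all of $G_b$.

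The invariant at the start of iteration $i$ has three parts.

**(I1)** The timers in $S$ are exactly $z_1,\dots,z_{i-1}$, and no gate vertex is in $S$.

**(I2)** An unborn vertex has at most one copy in $S$, and that copy was lucky when it was accepted. A late vertex with $b\le i$ had exactly one copy in $S$ at the start of iteration $b$.

From iteration $b$ on, we identify $v$ with its unique copy that was outside $S$ at the start of iteration $b$. Let $S_0\subseteq V_0$ be the set of present or expired vertices that lie in $S$ under this identification.

**(I3)** The set $S_0$ contains no vertex of any $L_c$. It contains no vertex of $R_c$ unless $c$ is a leaf with $\alpha_c<i$. Moreover, $|S_0\cap A_c|=q_c$ if $\alpha_c\le i$, and $|S_0\cap A_c|\le(i-1)\lambda^4<q$ otherwise.

The invariant holds for $i=1$, when $S=\emptyset$.

For a present vertex $v\notin S_0$, define two quantities in $H_0$. Let $\Lambda_v$ be its weight to $S_0$ and to the alive present vertices preceding it. Let $\xi_v$ be its weight to unborn vertices. The lifetimes give $\xi_v=|R_c|$ if $v\in A_c$ and $i<\alpha_c$, and $\xi_v=0$ in all other cases. Below, $\beta_v$ denotes the budget in $H_0$.

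**Lemma 1.** *Suppose the invariant holds at the start of iteration $i$.*

1. *The gate $G_j$ is dead for $j\le i$ and alive for $j>i$. No expired vertex is alive.*
2. *Every present vertex $v\notin S_0$ is alive.*
3. *Such a vertex is rejected if $\Lambda_v>\beta_v+\xi_v$. It is accepted if $\Lambda_v\le\beta_v-\xi_v$, provided that $v\notin R_\rho$ and no timer precedes it.*

*Proof.* For $2\le j\le i$, the edge to $z_{j-1}\in S$ exceeds the budget of each vertex of $G_j$. For $j>i$, the neighbors of $G_j$ in $S$ are copies outside $R_\rho$. They contribute at most $\nu\cdot D\nu^2$, which is within the budget. An expired vertex has weight $D$ to its timer in $S$, and weight $D\nu$ to its other copy if it is late. This exceeds its budget.

Now let $v\notin S_0$ be present. If $v$ is late, its other copy uses exactly the term $D\nu$ of its budget, and its two gates are dead. The term $\pi_v$ pays for one copy of each late neighbor. This is exact for neighbors that have been born. An unborn neighbor has at most one copy in $S$. Hence $v$ is alive whenever $w(v,S_0)\le\beta_v$ in $H_0$. By (I3), $w(v,S_0)$ is at most

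- $q_c+q\sum_{j\ge2}w_j$ for $v\in R_c$, or $q_c$ if $c$ is a leaf;
- $2Pq_c$ for $v\in B_c$;
- $2P(q-1)$ for $v\in F_c$;
- $2Pq(q+1)$ for $v\in L_c$.

This proves part 2.

An unborn neighbor contributes zero, one or two copies to the load of $v$, while $\pi_v$ pays for one. So the load of $v$ minus its budget in $H$ is within $\xi_v$ of $\Lambda_v-\beta_v$, apart from a nonnegative term. That term comes from the timer of $v$ and, for $v\in R_\rho$, from the gates. This proves part 3. ∎

### B.2 The random orders

A group *leads* another if one of its alive vertices precedes all alive vertices of the other. We use one event concerning the whole run.

**(E0)** No late vertex has both of its copies lucky, in the same iteration or in different ones.

We use four further events in iteration $i$. In (E2)–(E4), $x$ ranges over the nodes with $i\in[\alpha_x,\omega_x]$, and $c$ ranges over the children of $x$.

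**(E1)** For every $j>i$, $R_\rho$ leads $G_j$ and $G_j$ leads $\{z_j\}$.

**(E2)** If $i\in[\alpha_c,\omega_c]$, then $R_c$ leads $B_c$ and $B_c$ leads $R_x$.

**(E3)** If $i\le\alpha_c-2$, then $R_x$ leads $L_c$, and at most $\lambda^4$ alive vertices of $A_c$ precede all of $L_c$.

**(E4)** If $i=\alpha_c-1$, let $r=q-|S_0\cap A_c|$. The first $r$ alive vertices of $A_c$ precede all timers, and the next one belongs to $F_c$.

**Lemma 2.** *Event (E0) fails with probability $O(1/\lambda)$. Given any history for which the invariant holds at the start of iteration $i$, one of (E1)–(E4) fails with probability $O(T/\lambda)$.*

*Proof.* Fix a late vertex and one iteration for each copy. Both copies are lucky in those iterations with probability at most $2/g^2$. Thus (E0) fails with probability at most $2n_0T^2/g^2\le16/\lambda$.

Events (E1)–(E4) consist of $O(T)$ conditions, and we show that each fails with probability $O(1/\lambda)$. By (I3) and Lemma 1, the present groups $R_c$ and $L_c$ are entirely alive. The present part of $A_c$ is missing at most $q\le|B_c|/2$ vertices. So whenever one group must lead another, it has at least $\lambda/2$ times as many alive vertices.

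In (E3), the expected number of vertices of $A_c$ preceding all of $L_c$ is at most $|A_c|/|L_c|\le2\lambda^3$, and we apply Markov's inequality.

In (E4), at least $|F_c|\ge\lambda^8$ vertices of $A_c$ are alive. Some timer precedes the $r$-th of them with probability at most $Tq/|F_c|\le1/\lambda$. The $(r+1)$-st lies in $B_c$ with probability at most $|B_c|/|F_c|=1/\lambda$. ∎

### B.3 One iteration

In the next two lemmas we assume that $i<T$, that the invariant holds at the start of iteration $i$, and that (E0)–(E4) hold.

**Lemma 3.** *(I1) and (I2) hold at the start of iteration $i+1$.*

*Proof.* By (E1), each alive gate vertex has load at least $D\nu^4$, and each $z_j$ with $j>i$ has load at least $D\nu^6$. None of them is accepted. The gate $G_i$ is dead or empty, and the other edges of $z_i$ weigh at most $D\nu^5$ in total. So $z_i$ is alive and is accepted.

Let $v$ be unborn, with lifetime $[b,e]$. If $i\le b-2$, then $G_{b-1}$ is alive, and a single edge to it exceeds the budget of a copy of $v$. Only a lucky copy can be accepted, so by (E0) at most one copy is in $S$ afterwards.

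Now let $i=b-1$. Then $G_{b-1}$ is dead or empty, and $G_b$ is alive. Apart from its edges to $G_{b-1}$ and to the other copy, a copy of $v$ has edges of total weight at most $(g+2)D\le D\nu$. So if neither copy is in $S$, both are alive and the earlier one is accepted.

It remains to show that the second copy is not accepted. By this we mean the later copy if neither was in $S$, and otherwise the copy outside $S$. If it preceded all of $G_b$, both copies would be lucky, contrary to (E0). Its load is therefore at least $D\nu+D$, which exceeds its budget. ∎

**Lemma 4.** *(I3) holds at the start of iteration $i+1$.*

*Proof.* Only present vertices can enter $S_0$. We apply Lemma 1 to each kind of group.

*The groups $L_c$.* By (E3), each present vertex of $L_c$ follows a vertex of $R_x$, where $x$ is the parent of $c$. Thus $\Lambda_v\ge2P(q+1)^2>\beta_v$, and it is rejected.

*The groups $R_x$.* If $x$ is a leaf, there is nothing to prove. Otherwise, let the $j$-th child $c$ of $x$ be the one with $i\in[\alpha_c,\omega_c]$. By (E2), each $v\in R_x$ follows an alive vertex of $B_c$. By (I3) and (2),
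$$\Lambda_v\ge q_x+q\sum_{2\le j'\le j}w_{j'}+w_j=\beta_v+1.$$
Since $\xi_v=0$, the vertex is rejected.

*The groups $A_c$.* Let $c$ be the $j$-th child of $x$, and note that $w_j|R_x|+|R_c|<P$. There are three cases.

- **$i\ge\alpha_c$.** Only $B_c$ can be present, and $\xi_v=0$. By (E2), $\Lambda_v\ge2Pq_c+1$, so nothing is accepted.
- **$i\le\alpha_c-2$.** A vertex that follows a vertex of $L_c$ has $\Lambda_v\ge2P(q+1)>\beta_v+\xi_v$. By (E3), at most $\lambda^4$ vertices are accepted.
- **$i=\alpha_c-1$.** The group $L_c$ is expired or empty. With $r$ as in (E4), the $m$-th alive vertex $v$ of $A_c$ satisfies
$$0\le\Lambda_v-2P(q-r+m-1)\le w_j|R_x|<P-\xi_v.$$
For $m\le r$ we get $\Lambda_v\le2Pq-P-\xi_v\le\beta_v-\xi_v$, so $v$ is accepted by (E4). For $m=r+1$ we have $v\in F_c$ and $\Lambda_v\ge2Pq>\beta_v+\xi_v$. For $m\ge r+2$ we have $\Lambda_v\ge2P(q+1)>\beta_v+\xi_v$. Exactly $r$ vertices are accepted, so $|S_0\cap A_c|$ becomes $q$.

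Finally, groups born in iteration $i+1$ are disjoint from $S_0$. If such a group is $A_c$ with $\alpha_c=i+1$, then $c$ is a first child and $q_c=0$, as (I3) requires. ∎

### B.4 Proof of Theorem 1

By Lemmas 2–4, the invariant holds at the start of iterations $1,\dots,T$ with probability $1-O(T^2/\lambda)=1-O(1/T)$. In that case $R_\rho$ is alive at the start of iteration $T$, so the loop performs at least $T$ iterations.

It remains to choose the parameters. We have $\log\nu=O(h^2\log K)$ and $D=O(n_0^2(q+1)^{K+2})$. The function (1) has total weight $W_0\le2D\nu^8$, so
$$\log W_0=O(h^2\log K+Kh\log K).$$
For a small constant $\gamma\in(0,1/4)$, take
$$K=\lfloor(\log W)^\gamma\rfloor,\qquad h=\Big\lfloor\sqrt{\gamma\log n/\log K}\Big\rfloor.$$
Since $\log W\le n$, we have $h\ge1$. Also $h^2\log K\le\gamma\log n$ and
$$Kh\log K\le K\sqrt{\log W\log K}=o(\log W).$$
Hence $\nu\le n$ and $W_0\le W$ if $\gamma$ is small enough. Finally,
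$$\log T=h\log K\ge\tfrac12\sqrt{\gamma\log n\log K}=\Omega\big(\sqrt{\log n\log\log W}\big).\qquad∎$$

## C The Approximation

**Proof of Theorem 2.** Let $m=\lfloor n^{1/31}\rfloor$ and $k=m^6$. Let $H$ and $T$ be as in Appendix B.4, with both $n$ and $W$ replaced by $m$. The number of vertices of $H$, its budgets, its weighted degrees and $T$ are all at most $m$.

**The instance.** There are $k$ disjoint *good sets* of size $m^2$. Let $Y$ be their union, so $|Y|=m^8$. On points outside $Y$ we define two kinds of *base sets*.

- There are $k$ *cheap* base sets, each with $2m$ points of its own.
- For each integer $\theta$ with $2m<\theta\le m^2+1$, there is a copy $H^\theta$ of $H$ on its own points, with one base set per vertex. We double the edge weights and choose the numbers of private points so that $v$ contributes $\theta+2(\beta_v-w(v,A))$ to a set $A\not\ni v$ of vertices.

The copies $H^\theta$ together have at most $m^3$ base sets and $2m^5$ points. For each base set $Z$ and each $y\in Y$, we create $m^{16}$ identical sets $Z\cup\{y\}$. All of these are the *clones* of $Z$. The ground set consists of the good sets and the clones. There are at most $m^{31}\le n$ sets and at most $n$ points.

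We have $\mathrm{OPT}\ge km^2$, while any $k$ clones cover at most $2m^5+k(2m+1)\le3km$ points. It suffices to show that, with probability $1-o(1)$, no good set is accepted in the first $T$ iterations.

**Hiding the good sets.** Suppose that all clones of some base set are alive in an iteration. Fix $y\in Y$. The probability that a good set precedes all alive clones containing $y$ is at most $k/m^{16}$. So with probability at least $1-m^{-2}$, the prefix before the first good set covers $Y$, and all good sets are rejected. Over $T$ such iterations the failure probability is at most $1/m$.

Let $t$ be the first threshold and let $\theta=\lceil t\rceil$. There are three cases.

**If $\theta\le2m$.** While $|S|<k$, some cheap base set has no clone in $S$, and all its clones are alive. The good sets stay hidden, and the first loop can end only with $|S|=k$.

**If $2m<\theta\le m^2+1$.** Consider a clone of a vertex $v$ of $H^\theta$. Let $A$ be the set of vertices of $H^\theta$ that have a clone in $S$ or earlier in the order. If $v\in A$, the clone contributes at most 1. Otherwise it contributes $\theta+2(\beta_v-w(v,A))$, plus 0 or 1. This reaches $t$ exactly when $w(v,A)\le\beta_v$. The same calculation applies to the update of $X$.

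All vertices have equally many clones, so the alive vertices first appear in a uniformly random order. The loop therefore simulates the loop on $H$. With probability $1-O(1/T)$, some vertex has all its clones alive in each of the first $T$ iterations, unless the algorithm has already stopped with $|S|=k$. Again the good sets stay hidden.

**If $\theta>m^2+1$.** While the threshold exceeds $m^2$, only clones from the copies of $H$ are accepted, at most one per base set. Thus $f(S)\le2m^5+m^3<k$. Each later threshold equals $t-(1-\varepsilon)f(S)/k$, which still exceeds $m^2$. No good set is ever accepted.

In every case, $f(S)\le(3/m)\,\mathrm{OPT}$ for the first $T=\exp(\Omega(\sqrt{\log n\log\log n}))$ iterations, with probability $1-o(1)$. ∎

## D Analysis of the Upper Bound

We round $t$ up to an integer and ignore the constraint $k$, which can only end the loop sooner. At the cost of one iteration, we assume that every $a\in X$ has $f_S(a)\ge t$. We generate each order by sorting independent uniform numbers $U_b\in[0,1]$ increasingly.

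### D.1 Epochs

For $a\in X$, let $\sigma_a=f_S(a)-t+1\in[1,W]$. Let $s_a$ be the power of two with $s_a\le\sigma_a<2s_a$. For $b\in X$, let $w_{ab}$ be the weight of the points of $a\cap b$ not covered by $S$. Define
$$y_{ab}=\min\{1,w_{ab}/s_a\},\qquad D_a=\sum_{b\in X}y_{ab},$$
and set $y_{ab}=0$ for $b\notin X$. Since $y_{aa}=1$, we have $1\le D_a\le n$. The *degree* $d_a$ is the power of two with $d_a\le D_a<2d_a$.

The value $s_a$ never increases. While it stays fixed, no $y_{ab}$ increases. Hence the iterations in which $a$ is alive with a given pair $(s_a,d_a)=(s,d)$ form an interval. We call it an *epoch* of $a$ of degree $d$. Each element has at most $Q=(1+\log_2W)(1+\log_2n)$ epochs.

Fix $a,s,d$. Set $\Phi=\sigma_a/s+D_a/d<4$ during this epoch, and $\Phi=0$ after it. For an iteration of the epoch, let
$$p_b=\frac1{8\max\{d,d_b\}},\qquad \mu=\sum_{b\in X}p_b\,y_{ab}\le\frac14.$$

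**Lemma 5.** *In each iteration of the epoch, the expected decrease of $\Phi$, given the past, is at least $\mu/2$.*

*Proof.* Let $J$ be the set of accepted elements $b$ with $U_b\le p_b$. If $b$ is rejected, its predecessors cover weight at least $\sigma_b$ of its uncovered points. The sum of $y_{bb'}$ over its predecessors $b'$ is then at least 1. Given $U_b\le p_b$, this sum has expectation at most $p_bD_b\le1/4$. Therefore
$$\Pr[b\in J]\ge\tfrac34p_b.\tag{3}$$

Let $J^b$ be the set $J$ obtained when $U_b$ is replaced by 1. It is independent of $U_b$. Moving $b$ to the end can only help other elements to be accepted, so $J\setminus\{b\}\subseteq J^b$. Moreover, $J=J^b$ whenever $U_b>1/2$.

Let $C_b$ be the set of points of $a\cap b$ not covered by $S\cup J^b$. Put
$$y'_b=\min\{1,\text{weight}(C_b)/s\},\qquad \Delta_b=y_{ab}-y'_b\ge0.$$
Both are independent of $U_b$. Define
$$Z_1=\min\Big\{1,\sum_{b\in J}y'_b\Big\},\qquad Z_2=\frac1d\sum_{b:\,U_b>1/2}\Delta_b.$$

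We claim that $\Phi$ decreases by at least $Z_1+Z_2$. If the epoch ends, this follows from $Z_1\le\sigma_a/s$ and $Z_2\le D_a/d$. Suppose it continues. The sets $C_b$ for $b\in J$ are disjoint and become covered, so $\sigma_a/s$ decreases by at least $Z_1$. If $U_b>1/2$, then all of $J^b$ is accepted, and the new value of $y_{ab}$ is at most $y'_b$. So $D_a/d$ decreases by at least $Z_2$.

Let $u_b=\mathbf 1[b\in J]\,y'_b\in[0,1]$. Then
$$Z_1\ge1-\prod_b(1-u_b)\ge\sum_bu_b-\sum_{b<b'}u_bu_{b'}.$$
Since $u_b\le\mathbf 1[U_b\le p_b]\,y_{ab}$, the last sum has expectation at most $\mu^2/2\le\mu/8$. By (3) and the independence of $\Delta_b$ and $U_b$,
$$\mathbb E[u_b]\ge\tfrac34p_b\,y_{ab}-p_b\,\mathbb E[\Delta_b].$$
Finally,
$$\mathbb E[Z_2]=\frac1{2d}\sum_b\mathbb E[\Delta_b]\ge\sum_bp_b\,\mathbb E[\Delta_b].$$
Adding these bounds gives $\mathbb E[Z_1+Z_2]\ge\frac34\mu-\frac18\mu\ge\mu/2$. ∎

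### D.2 Long epochs force high degrees

**Lemma 6.** *There is an $M=O(\log^2W)$ with $M\ge 2Q$ such that the following holds with probability at least $1-1/n$. Whenever an epoch has length $L>M$ and degree $d$, some epoch has length at least $L/M$ and degree at least $dL/M$.*

*Proof.* Fix $a,s,d$. By Lemma 5, from any point in the epoch, the expected sum of the remaining values of $\mu$ is at most 8. Cut the epoch into blocks, ending each block as soon as its sum of $\mu$ exceeds 16. By Markov's inequality, each block is completed with conditional probability at most $1/2$. Each block has sum less than 17. Thus the sum over the epoch exceeds $17j$ with probability at most $2^{-j}$.

There are at most $nQ$ triples $(a,s,d)$. So with probability at least $1-1/n$, every epoch has sum at most
$$\kappa=17\lceil\log_2(n^2Q)\rceil=O(\log n).$$
Assume this event, and let $M=\max\{2Q,16\kappa\}$.

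Consider an epoch of $a$ with length $L>M$ and degree $d$. Let $y^*_b$ be the value of $y_{ab}$ in its last iteration, so $\sum_by_b^*\ge d$. Each $b$ with $y_b^*>0$ is alive and has $y_{ab}\ge y^*_b$ throughout the epoch. Writing $d_b(i)$ for its degree in iteration $i$, we get
$$\sum_{b:\,y_b^*>0}y_b^*\sum_{i\text{ in the epoch}}\frac1{8\max\{d,d_b(i)\}}\le\kappa.$$
Hence some such $b$ satisfies
$$\sum_i\frac d{\max\{d,d_b(i)\}}\le8\kappa.$$
At least $L/2$ of these terms are at most $16\kappa/L\le M/L<1$. In those iterations $d_b(i)\ge dL/M$. Since $b$ has at most $Q$ epochs, one of them contains at least $L/(2Q)\ge L/M$ of those iterations. ∎

### D.3 Proof of Theorem 3

Assume the event of Lemma 6. Suppose the loop lasts at least $M^{r+1}$ iterations for an integer $r\ge1$. Some element is alive throughout, so some epoch has length at least $M^r$.

Applying Lemma 6 repeatedly gives epochs of lengths at least $M^{r-1},\dots,M$. The degree grows in these steps by factors of at least $M^{r-1},\dots,M$. Degrees lie between 1 and $n$, so $M^{r(r-1)/2}\le n$. This gives $r\le1+\sqrt{2\log n/\log M}$. The number of iterations is therefore at most
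$$M^3\exp\big(\sqrt{2\log n\log M}\big).$$
Since $\log M=O(\log\log W)$ and $\log\log W\le\log n$, this is $\exp\big(O(\sqrt{\log n\log\log W})\big)$. ∎
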